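# Welfarist Approval Rules as Apportionment Methods: Characterizations Without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brill, Laslier, and Skowron showed that Thiele rules with positive non-increasing weights induce divisor methods, and that Proportional Approval Voting (PAV) is the only Thiele rule satisfying lower quota. We pass from Thiele rules to *welfarist* rules, which maximize an arbitrary function of the voters' utilities, the same for all committee sizes. We assume throughout that every candidate has a supporter. An anonymous and homogeneous welfarist rule that ignores blank ballots satisfies lower quota if and only if it selects only PAV committees. None of these four conditions on the rule can be dropped. The Penrose condition singles out the weights $1/j^2$ in the same way. For strictly decreasing positive weights, an anonymous and homogeneous welfarist rule follows the associated divisor method if and only if it selects only committees of the associated Thiele rule. Finally, suppose that the welfare function is non-decreasing but may depend on the committee size $k$. Then following the D'Hondt method forces a PAV score within $O(L^4n/k+Lk)$ of the optimum, for $n$ voters with ballots of size at most $L$.

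## 1 Introduction

A parliament that moves from party lists to votes for individual candidates needs a new counting rule. It is natural to ask that the new rule keep the guarantees of the old one whenever citizens continue to vote along party lines. One such guarantee is *lower quota*: each party receives at least its proportional share of the seats, rounded down. Party-line elections are a very small part of all elections, so this requirement appears to leave much freedom.

Brill, Laslier, and Skowron (2018) formalized the question by associating an apportionment method with every approval-based multiwinner rule. Their central results concern the rules of Thiele (1895), which add up a score over the voters. Thiele rules with positive non-increasing weights induce divisor methods, Proportional Approval Voting (PAV) induces the D'Hondt method, and no other Thiele rule satisfies lower quota. The last statement parallels the characterization of the D'Hondt method among divisor methods (Balinski and Young, 1982).

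Other axioms also identify PAV among Thiele rules (Aziz et al., 2017; Sánchez-Fernández et al., 2017; Dong and Lederer, 2024). The work closest to ours is that of Lackner and Skowron (2021). They derive additivity from a consistency axiom, obtaining *counting rules* whose scores may also depend on ballot size. For a fixed committee size, they show that PAV is the only counting rule extending the D'Hondt method, that similar statements hold for other divisor methods, and that lower quota confines the scores to a band around those of PAV. Without neutrality, there are other consistent extensions of the D'Hondt method (Papasotiropoulos and Schierreich, 2026).

All of these characterizations assume additivity or an axiom system that implies it. We consider *welfarist* rules instead (Peters and Skowron, 2020; Lackner and Skowron, 2023). The utility of a voter is the number of committee members she approves, and a welfarist rule maximizes some function of the utility vector. The function may reward equality, weight voters by rank, or combine several objectives nonlinearly. Peters and Skowron showed that certain proportionality axioms, such as the core, are satisfied by no welfarist rule. We ask which welfarist rules meet the classical requirements of apportionment.

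We obtain three results, for elections in which every candidate has a supporter. The main one strengthens the lower-quota theorem of Brill et al. Consider a welfarist rule that is anonymous, homogeneous (unaffected by replicating the electorate), and unaffected by blank ballots, as every Thiele rule is. Such a rule satisfies lower quota exactly when all its winners, *in every election*, are PAV winners. We assume no additivity, consistency, continuity, or efficiency. The proof also covers the Penrose condition.

The second result is a converse to the correspondence between Thiele rules and divisor methods. For strictly decreasing positive weights, the Thiele rule is, up to tie-breaking, the only anonymous and homogeneous welfarist rule that follows the divisor method. The third result is an approximate version for the D'Hondt method. It requires a non-decreasing welfare function, but needs neither anonymity nor homogeneity and lets the function vary with the committee size. Since counting rules can use ballot sizes, our results do not subsume those of Lackner and Skowron.

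Two ideas in the proofs come from earlier work. Realizing the same two utility vectors in different elections is the method of Peters and Skowron (2020). Using many parties just below an integer quota is the device of Brill et al. (2018, Theorem 2). Without additivity, that device leaves us with no control over where the leftover seats go, and we regain control by means of a second election. An analogous step from additive to general welfare functions was taken for Nash welfare in fair division by Yuen and Suksompong (2023); see also Celine, Suksompong, and Teh (2026).

Section 2 gives the definitions. Section 3 proves the exact characterizations, Section 4 proves the approximate one, and Section 5 concludes. Appendix A shows that the conditions in the lower-quota characterization are needed.

## 2 The Apportionment Problem and Welfarist Multiwinner Rules

We write $[t]=\{1,\dots,t\}$.

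### 2.1 Apportionment Methods

An apportionment instance $(v,h)$ consists of positive integer vote counts $v_1,\dots,v_p$ and a number $h\ge1$ of seats. An *apportionment method* returns a nonempty set of seat distributions, that is, of nonnegative integer vectors $x$ with $\sum_i x_i=h$.

**Definition 1 (Divisor method).** Let $w=(w_1,w_2,\dots)$ be positive and non-increasing. The method $M_w$ awards the seats to the $h$ largest *quotients* $v_iw_j$ and returns every distribution obtainable by breaking ties.

The D'Hondt method has $w_j=1/j$, and the Sainte-Laguë method has $w_j=1/(2j-1)$.

**Definition 2 (Lower quota).** Let $\beta$ be a positive integer. The *$\beta$-quota* of party $i$ is $q_i=h\,v_i^{1/\beta}/\sum_\ell v_\ell^{1/\beta}$. A method satisfies *$\beta$-lower quota* if every distribution it returns has $x_i\ge\lfloor q_i\rfloor$ for all $i$.

The case $\beta=1$ is *lower quota*, and the case $\beta=2$ is the *Penrose condition*. A method *respects quota* if, with $\beta=1$, it always has $\lfloor q_i\rfloor\le x_i\le\lceil q_i\rceil$.

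### 2.2 Welfarist Rules

An election $(A,k)$ consists of ballots $A=(A_1,\dots,A_n)$, which are subsets of a finite candidate set $C$, and a committee size $k\in[|C|]$. Ballots may be empty, or *blank*. We assume that every candidate is approved by someone. The *utility vector* of a size-$k$ committee $S$ is $u(S)=(|A_i\cap S|)_{i\in[n]}$, and our assumption serves only to ensure that $u(S)\neq0$. A *rule* $\mathcal R$ returns a nonempty set $\mathcal R(A,k)$ of size-$k$ committees.

**Definition 3 (Welfarist rule).** A rule is *welfarist* if there is a real-valued function $g$ on nonnegative integer vectors of all lengths such that, in every election, the winners are exactly the committees maximizing $g(u(S))$. It is *size-dependent welfarist* if a different function $g_k$ may be used for each $k$.

The first notion is that of Lackner and Skowron (2023), and the second is that of Peters and Skowron (2020). The rule *$w$-Thiele* has $g(u)=\sum_i\sum_{j\le u_i}w_j$. PAV is the case $w_j=1/j$, and we denote its welfare function by $H(u)$.

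Let $rA$ denote $r$ copies of $A$, and let $A+B$ denote $A$ with the ballots $B$ appended.

**Definition 4.** A rule $\mathcal R$

- is *anonymous* if reordering the ballots does not change the winners;
- is *homogeneous* if $\mathcal R(rA,k)=\mathcal R(A,k)$ for all $r\ge1$;
- *ignores blank ballots* if appending a blank ballot does not change the winners;
- is *continuous* if, for all $A$, $B$, and $k$, we have $\mathcal R(rA+B,k)\subseteq\mathcal R(A,k)$ for all large $r$.

Thiele rules have all four properties.

To obtain the *induced method* $M_{\mathcal R}$, give each party $h$ candidates and let each voter approve exactly those of her party. Then apply $\mathcal R$ with $k=h$ and count the winners of each party. If $\mathcal R$ is not anonymous, we collect the outcomes over all orders of the voters. Quota properties of $M_{\mathcal R}$ are also attributed to $\mathcal R$. A rule or method *refines* another if its output is always a subset of the other's output.

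**Example 1.** Let $g(u)$ be the total utility times the number of voters with positive utility. This rule is anonymous and homogeneous and ignores blank ballots. For votes $(7,3)$ and two seats it chooses $(1,1)$ over $(2,0)$, since $100>98$. For votes $(7,7,3)$ and three seats it chooses $(2,1,0)$ over $(1,1,1)$, since $294>289$. No Thiele rule does both, as this would require $3w_1>7w_2>3w_1$.

We use two results of Brill et al. (2018, Theorems 1 and 6).

- **(F1)** If $w$ is positive and non-increasing, then $w$-Thiele induces $M_w$.
- **(F2)** The Thiele rule with $w_j=j^{-\beta}$ satisfies $\beta$-lower quota.

## 3 Welfarist Rules Via Apportionment

### 3.1 Comparing Utility Distributions

Let $\Delta_L$ be the set of probability distributions with rational masses on the *levels* $0,\dots,L$, and let $\Delta=\bigcup_L\Delta_L$. The *distribution* of a committee records the fraction of voters at each utility level.

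**Lemma 1.** *Let $\mathcal R$ be an anonymous and homogeneous welfarist rule. There is a complete and transitive relation $\preceq$ on $\Delta$ such that, in every election, the winners are exactly the committees with a $\preceq$-greatest distribution.*

*Proof.* If $n\mu$ is integral, let $\bar g_n(\mu)$ be the maximum of $g$ over vectors of length $n$ with distribution $\mu$. Consider an election with $n$ voters, a winner $S$, and a committee $T$, with distributions $\mu_S$ and $\mu_T$. By anonymity, $g(\pi u(T))\le g(\pi u(S))$ for every permutation $\pi$ of the voters, and the inequality is strict if $T$ loses. Hence $\bar g_n(\mu_T)\le\bar g_n(\mu_S)$, strictly if $T$ loses.

For each pair $\mu,\nu\in\Delta$, the sign of $\bar g_{t!}(\mu)-\bar g_{t!}(\nu)$ is defined for all large $t$. There are countably many pairs, so a diagonal argument gives a subsequence of the factorials along which every such sign is eventually constant. Define $\preceq$ by these eventual signs. This relation is complete and transitive. By homogeneity, any election can be replicated to $t!$ voters, with $t!$ far along the subsequence, without changing its winners. $\square$

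Fix positive weights $w$ and let $W(\mu)=\sum_j\mu_j(w_1+\dots+w_j)$ be the average Thiele score. Let $e_j$ be the signed vector that moves one unit of mass from level $j-1$ to level $j$. Adding $\tau e_j$ to a distribution increases $W$ by $\tau w_j$. The next proposition shows that three kinds of local comparisons force $\preceq$ to follow $W$.

**Proposition 1.** *Let $\preceq$ be a complete and transitive relation on $\Delta$. Suppose that the following hold for every $L\ge2$.*

- **(S) Spreading.** *If $\nu'\in\Delta_L$ arises from $\nu\in\Delta_L$ by redistributing some mass from a level $a\ge1$ while keeping its mean equal to $a$, then $\nu'\preceq\nu$.*
- **(M) Monotonicity.** *There is $K$ such that $\mu\prec\mu+\tau e_t$ for all $t\in[L]$, rational $\tau>0$, and $\mu\in\Delta_L$ with $\mu_0,\dots,\mu_L\ge K\tau$.*
- **(E) Exchange.** *For every $\eta\in(0,1]$ there are $\varepsilon>0$ and $K$ with the following property. For all $s,t\in[L]$, rational $\delta>0$, and $\mu\in\Delta_L$ with $\mu_s,\mu_{t-1}\ge K\delta$, there are rationals $\delta',\tau$ such that*
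$$\varepsilon\delta\le\delta'\le\delta,\qquad 0<\tau w_t\le(1+\eta)\delta'w_s,\qquad \mu\prec\mu-\delta'e_s+\tau e_t .$$

*Then $\mu\prec\nu$ whenever $0<W(\mu)<W(\nu)$.*

*Proof.* Choose $L$ larger than every level occupied in $\mu$ or $\nu$. Call an element of $\Delta_L$ *interior* if all its $L+1$ masses are positive. Put $\omega=w_1+\dots+w_L$ and $\kappa=2\max_{s,t\in[L]}w_s/w_t$. In (E) we always have $\tau\le\kappa\delta$.

**Step 1.** Suppose that $\mu$ and $\nu$ are interior, with all masses at least $b>0$. Write $\nu-\mu=\sum_{j\in[L]}c_je_j$. By cutting the segment from $\mu$ to $\nu$ into equal pieces and using transitivity, we may assume that $|c_j|\le b/4$ for all $j$. We will keep $\nu$ fixed and move $\mu$, preserving this bound. All masses of $\mu$ then remain at least $b/2$.

Let $\gamma=\sum_jc_jw_j>0$ be the initial difference in score. Choose $\eta\in(0,1]$ with $\eta\omega b\le\gamma$. Take $\varepsilon$ from (E), and take $K$ large enough for both (E) and (M). Fix a rational $\delta>0$ with
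$$K\delta\le b/2,\qquad \delta\le b/4,\qquad \kappa\delta\omega<\gamma/2 .$$

While some $c_s$ is negative, choose $t$ with $c_t>\kappa\delta$ and apply (E). This adds $\delta'$ to $c_s$ and subtracts $\tau$ from $c_t$. Nonnegative coordinates stay nonnegative, and all coordinates stay in $[-b/4,b/4]$.

We check that such a $t$ always exists. The total amount added to any coordinate is at most $b/4+\delta\le b/2$, and each move reduces $\sum_jc_jw_j$ by at most $\eta\delta'w_s$. Thus, at all times,
$$\sum_jc_jw_j\ \ge\ \gamma-\eta\omega b/2\ \ge\ \gamma/2\ >\ \kappa\delta\omega,$$
so some $c_t$ exceeds $\kappa\delta$.

Each move raises a negative coordinate by at least $\varepsilon\delta$, so the process ends. It ends with $c\ge0$ and $c\ne0$. Finitely many applications of (M), each with $\tau\le\delta$, now reduce $c$ to zero. Every move was a strict improvement, so the original $\mu$ satisfies $\mu\prec\nu$.

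**Step 2.** For general $\mu$ and $\nu$, it suffices by Step 1 to find interior distributions $\mu'\succeq\mu$ and $\nu'\preceq\nu$ arbitrarily close to $\mu$ and $\nu$.

Since $W(\nu)>0$, some level $a$ with $1\le a<L$ is occupied in $\nu$. There is an interior distribution with mean $a$. Redistributing a small mass from level $a$ according to it gives $\nu'$, by (S).

Likewise, some level $a$ with $1\le a<L$ is occupied in $\mu$. Apply (E) successively with
$$(s,t)=(a,a+1),\dots,(a,L),\quad\text{and then}\quad(s,t)=(a-1,a+1),\dots,(1,a+1).$$
Each move draws on the occupied levels $s$ and $t-1$ and puts positive mass on levels $s-1$ and $t$. Each time, take $\delta$ small enough that (E) applies and no occupied level is emptied. The result $\mu'$ is interior and as close to $\mu$ as we wish. $\square$

To verify these conditions, we describe electorates by finitely many *groups* $i$, with positive rational masses $m_i$ that sum to one. Groups may be split into parts of rational mass. If $z$ assigns a level $z_i$ to each group, then $\langle z\rangle\in\Delta$ denotes the resulting distribution.

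Given positive rationals $\sigma_i$ for some of the groups, we *form parties of relative sizes $\sigma_i$* as follows. Choose positive integers $r$ and $\lambda$ such that all the numbers $rm_i$, $rm_i/\sigma_i$, and $\lambda\sigma_i$ are integers. Take $r\lambda$ voters, and divide the $r\lambda m_i$ voters of group $i$ into $rm_i/\sigma_i$ parties with $\lambda\sigma_i$ voters each. Giving $z_i$ seats to every party of group $i$ uses $r\sum_im_iz_i/\sigma_i$ seats in total.

### 3.2 Thiele Rules as the Welfarist Extensions of Divisor Methods

We begin with divisor methods, where the outcome of each auxiliary election is known exactly.

**Theorem 1.** *Let $w_1>w_2>\dots>0$, and let $\mathcal R$ be an anonymous and homogeneous welfarist rule.*

1. *$M_{\mathcal R}$ refines $M_w$ if and only if $\mathcal R$ refines $w$-Thiele.*
2. *If the weights are rational, then $M_{\mathcal R}=M_w$ if and only if $\mathcal R$ is $w$-Thiele.*

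*Proof.* Both "if" directions follow from (F1). Assume that $M_{\mathcal R}$ refines $M_w$, take $\preceq$ from Lemma 1, and use the convention $1/w_0=0$.

**Step 1.** Let $z\ne y$ be level assignments, and let $\sigma_i$ be rationals with
$$\frac1{w_{y_i}}<\sigma_i<\frac1{w_{y_i+1}}\quad\text{for all }i,\qquad\qquad\sum_i\frac{m_i(z_i-y_i)}{\sigma_i}=0. \tag{1}$$
Form parties of relative sizes $\sigma_i$. Then $z$ and $y$ use the same positive number of seats. The $j$-th quotient of a party of group $i$ is above $\lambda$ if $j\le y_i$ and below $\lambda$ otherwise. So $y$ is the unique outcome of $M_w$, and $\langle z\rangle\prec\langle y\rangle$.

**Step 2.** We verify the conditions of Proposition 1. Groups with $z_i=y_i$ can be given any $\sigma_i$ in the interval in (1).

For (S), let $y$ describe $\nu$, let $z$ describe $\nu'$, and give the same $\sigma_i$ to all groups with $y_i=a$. Then (1) holds because the mean is preserved.

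For (E), choose rationals $\sigma_j^-\in(1/w_{j-1},1/w_j)$ and $\sigma_j^+\in(1/w_j,1/w_{j+1})$ for $j\in[L]$. Take them so close to $1/w_j$ that $\sigma_t^+/\sigma_s^-\le(1+\eta)w_s/w_t$ for all $s,t$. Move mass $\delta$ from level $s$ to $s-1$, with relative size $\sigma_s^-$. Move a disjoint mass $\tau=\delta\sigma_t^+/\sigma_s^-$ from level $t-1$ to $t$, with relative size $\sigma_t^+$. Then (1) holds, which gives (E) with $\delta'=\delta$.

For (M), make the same move with $s=t$. Its net effect is to add $\delta(\sigma_t^+/\sigma_t^--1)e_t$. The factor in parentheses is a positive rational, so we can add any rational amount, using masses proportional to that amount.

Every committee has a positive score. By Proposition 1, a committee that does not maximize $W$ therefore loses. This proves part 1.

**Step 3.** Suppose that $w$ is rational and $M_{\mathcal R}=M_w$. Repeat the exchange from Step 2 with relative sizes exactly $1/w_s$ and $1/w_t$, so that $\tau w_t=\delta w_s$. Both $z$ and $y$ now select all quotients above $\lambda$ and none below it. Both are outcomes of $M_w$, so the two distributions are indifferent under $\preceq$.

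Let $W(\mu)=W(\nu)$, and describe $\mu$ and $\nu$ on common groups. List the one-level moves of the groups that must go down, in a feasible order. Make a second list for the groups that must go up. The two lists change the score by the same absolute amount. By splitting moves into rational parts, we can pair the lists in order so that each pair preserves the score. Each pair is an exchange of the kind just considered, so $\mu$ and $\nu$ are indifferent. By part 1, some $w$-Thiele winner wins under $\mathcal R$. Hence all of them do. $\square$

**Corollary 1.** *Among anonymous and homogeneous welfarist rules, PAV is the only one that induces the D'Hondt method, and $(1,\frac13,\frac15,\dots)$-Thiele is the only one that induces the Sainte-Laguë method.*

### 3.3 Lower Quota and Degressive Proportionality

Lower quota says much less than a divisor method does. Unless all quotas are integers, it leaves some seats entirely at the discretion of the rule.

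**Theorem 2.** *Let $\beta$ be a positive integer, and let $\mathcal R$ be an anonymous and homogeneous welfarist rule that ignores blank ballots. Then $\mathcal R$ satisfies $\beta$-lower quota if and only if it refines the Thiele rule with weights $w_j=j^{-\beta}$.*

*Proof.* The "if" direction follows from (F2). For the converse, take $\preceq$ from Lemma 1. As before, it suffices to verify (S), (M), and (E).

**Step 1.** We first record what the quota condition implies. Let $z$ be a level assignment, and let $I$ be a nonempty set of groups that contains all groups with $z_i>0$. Let $q_i$, for $i\in I$, be positive rationals with
$$\sum_{i\in I}m_i(z_i-q_i)\,q_i^{-\beta}=0. \tag{2}$$
Form parties of relative sizes $q_i^\beta$ from the groups in $I$, and let all other voters cast blank ballots. Group $i$ has $p_i=rm_iq_i^{-\beta}$ parties. Take $h=\sum_ip_iz_i$ seats. By (2), $h=\sum_ip_iq_i>0$, so every party of group $i$ has $\beta$-quota exactly $q_i$.

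Choose a winning committee, and split the groups according to the number of seats their parties receive. Since blank ballots are ignored, we obtain an assignment $y$ that vanishes outside $I$ and satisfies
$$y_i\ge\lfloor q_i\rfloor\ \ (i\in I),\qquad\sum_{i\in I}m_i(y_i-z_i)\,q_i^{-\beta}=0,\qquad\langle z\rangle\preceq\langle y\rangle. \tag{3}$$
The comparison is strict if $z_i<\lfloor q_i\rfloor$ for some $i\in I$, because $z$ then loses. If all $q_i$ are integers, (2) and (3) force $y_i=q_i$ on $I$. We call this the *integral case*.

**Step 2.** For (S), let $q$ describe $\nu$, let $z$ describe $\nu'$, and take $I=\{i:q_i>0\}$. Equation (2) holds because the mean is preserved, and the integral case gives $\nu'\preceq\nu$.

For (M), let $z$ describe $\mu$ and put $\delta=\tau w_t/(1-w_2)\le2\tau$. With $K=3$, there are three disjoint groups as follows:

- mass $\delta$ at level $2$, to which we assign $q_i=1$;
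- mass $\delta$ at level $1$, to which we assign $q_i=2$;
- mass $\tau$ at level $t-1$, to which we assign $q_i=t$.

Put $q_i=z_i$ elsewhere, and take $I=\{i:q_i>0\}$. The left side of (2) is $\delta-\delta w_2-\tau w_t=0$. The first two groups merely swap levels, so the integral case gives $\mu\prec\mu+\tau e_t$.

**Step 3.** We prove (E) using two elections. Choose a rational $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{-\beta}\le1+\eta$, let $K=1+2L^\beta$, and put
$$\rho=(s-\varepsilon)^{-\beta}\le(1+\eta)w_s .$$
Let $z$ describe $\mu$. Choose disjoint sets of groups $F$ and $G$, where $F$ has mass $\delta$ and level $s$, and $G$ has mass $\delta\rho/w_t$ and level $t-1$. Choose $G_0\subseteq G$ of mass $\tau_0=\varepsilon\delta\rho/w_t$.

Let $I=\{i:z_i>0\}\cup G_0$. Put $q_i=s-\varepsilon$ on $F$, $q_i=t$ on $G_0$, and $q_i=z_i$ on the rest of $I$. The left side of (2) is $\delta\varepsilon\rho-\tau_0w_t=0$. Step 1 yields an assignment $y$ satisfying (3). Since $z$ violates the quota of $G_0$, we have $\mu\prec\langle y\rangle$.

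We know that $y_i\ge s-1$ on $F$. Let $F'=\{i\in F:y_i=s-1\}$, and let $\delta'\le\delta$ be its mass. Define an assignment $a$ by
$$a_i=s-1\ \text{ on }F',\qquad a_i=t\ \text{ on }G_0,\qquad a_i=z_i\ \text{ elsewhere}.$$
Then $y\ge a$, and $y_i=0$ wherever $a_i=0$. We measure the seats that $y$ awards beyond $a$ by
$$X(a)=\sum_{i:\,a_i>0}m_i(y_i-a_i)\,w_{a_i}\ \ge0 .$$
Wherever $y_i>a_i$, we have $i\in I$ and $q_i\le a_i$. Writing $y-z=(y-a)+(a-z)$ in the equation in (3), we therefore get
$$X(a)\ \le\ \sum_{i\in I}m_i(y_i-a_i)\,q_i^{-\beta}\ =\ \delta'\rho-\tau_0w_t. \tag{4}$$
In particular, $\delta'\ge\tau_0w_t/\rho=\varepsilon\delta$.

**Step 4.** The second election takes back these additional seats, wherever they went, and passes them to $G$. Keeping $y$ fixed, raise $a_i$ from $t-1$ to $t$ on a growing part of $G\setminus G_0$, one group after another.

For $t\ge2$, each unit of mass raised changes $X(a)$ by
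$$(y_i-t)w_t-(y_i-t+1)w_{t-1}=-w_t-(y_i-t+1)(w_{t-1}-w_t)\le-w_t,$$
since $y_i\ge t-1$. For $t=1$, we have $y_i=0$ and the change is exactly $-w_1$.

The set $G\setminus G_0$ has mass $\delta\rho/w_t-\tau_0$. By (4), $X(a)$ therefore reaches zero after we have raised some mass $\tau_1\le\delta'\rho/w_t-\tau_0$. This mass is rational, since the initial value and all slopes and breakpoints are rational.

The equation $X(a)=0$ is (2), with $y$ in place of $z$, with $q=a$, and with $I=\{i:a_i>0\}$. The integral case gives $\langle y\rangle\preceq\langle a\rangle$. Setting $\tau=\tau_0+\tau_1$, we conclude that
$$\mu\prec\langle y\rangle\preceq\langle a\rangle=\mu-\delta'e_s+\tau e_t,\qquad 0<\tau w_t\le\delta'\rho\le(1+\eta)\delta'w_s .$$
This is (E). $\square$

Continuity removes the remaining freedom in breaking ties.

**Corollary 2.** *Among welfarist rules with all four properties of Definition 4, PAV is the only one satisfying lower quota, and $(1,\frac14,\frac19,\dots)$-Thiele is the only one satisfying the Penrose condition.*

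*Proof.* By Theorem 2, such a rule $\mathcal R$ refines the stated Thiele rule. Let $S$ be a Thiele winner of $(A,k)$, and let $B$ be a single ballot approving exactly $S$. Then $S$ is the unique Thiele winner of $(rA+B,k)$, so $\mathcal R(rA+B,k)=\{S\}$ for all $r$. Continuity gives $S\in\mathcal R(A,k)$. $\square$

Restricted to Thiele rules, the first statement is Theorem 2 of Brill et al. (2018). Their observation that no Thiele rule respects quota also extends.

**Corollary 3.** *No anonymous and homogeneous welfarist rule that ignores blank ballots respects quota. In particular, no such rule induces the largest remainder method.*

*Proof.* Such a rule would refine PAV. For votes $(14,3,3)$ and ten seats, the only PAV outcome is $(8,1,1)$, whereas the first party has quota $7$. The largest remainder method respects quota. $\square$

Every PAV winner provides extended justified representation (Aziz et al., 2017). For the rules in Theorem 2, lower quota on party lists thus implies that property in all elections.

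## 4 Welfare Functions That Depend on the Committee Size

The proofs above compare elections with different numbers of seats. We now allow an unrelated function $g_k$ for each $k$, and we drop anonymity and homogeneity. If $g_k$ is non-decreasing in every coordinate, the D'Hondt method still determines the PAV score of the winners approximately.

**Theorem 3.** *Let $\mathcal R$ be a size-dependent welfarist rule with non-decreasing functions $g_k$, and suppose that $M_{\mathcal R}$ refines the D'Hondt method. Consider an election $(A,k)$ with $n$ voters, each approving at most $L$ candidates. Then every winner $S$ satisfies*
$$H(u(S))\ \ge\ \max_{|T|=k}H(u(T))-36L^4\,\frac nk-13Lk .$$

*Proof.* We show that, for all $k\ge1$ and all $z,u\in\{0,\dots,L\}^n$ with $z\ne0$,
$$H(u)-H(z)>36L^4n/k+13Lk\quad\Longrightarrow\quad g_k(z)<g_k(u). \tag{5}$$
Put $\Gamma=12L^3n/k+3k$.

**Step 1.** Let $y,y'\in\{0,\dots,L\}^n$ satisfy $|y_i-y'_i|\le1$ for all $i$ and $H(y')-H(y)\ge\Gamma$. We claim that $g_k(y)\le g_k(y')$, strictly if $y'_i<y_i$ for some $i$.

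Let $a_i=\max(y_i,y'_i,1)$, $P=\sum_iy_i/a_i$, and $P'=\sum_iy'_i/a_i$. Then $P'-P=H(y')-H(y)$. Hence $n\ge P'\ge\Gamma$, which gives $k>12L^3$. Since $P'\ge3k$, it follows that
$$\lambda=\left\lfloor\frac{P'}{k+4L^2}\right\rfloor\ge2 .$$

Classify the voters by the pair $(y_i,y'_i)$. There are at most $4L$ classes. From each class, form as many *regular* parties as possible, of size $a_i\lambda$ if $y'_i=a_i$ and of size $a_i\lambda-1$ otherwise. Fewer than $L\lambda$ voters remain in each class. Divide them into at most $2L$ *small* parties of size at most $\lambda-1$.

A regular party has exactly $y'_i$ D'Hondt quotients of value at least $\lambda$, and a small party has none. Summing over the voters in regular parties, the number of such quotients is at least
$$\sum_{i\text{ regular}}\frac{y'_i}{a_i\lambda}\ \ge\ \frac{P'}{\lambda}-4L^2\ \ge\ k .$$
With $k$ seats, every winner therefore has a utility vector that is at most $y'$ in every coordinate.

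On the other hand, give $y_i$ seats to each regular party and $L$ seats to each small party. Regular parties have size at least $a_i(\lambda-1)$, so this takes at most $P/(\lambda-1)+8L^3$ seats. That number is at most $k$, because
$$(k-8L^3)(\lambda-1)\ \ge\ (k-8L^3)\Big(\frac{P'}{k+4L^2}-2\Big)\ \ge\ P'-\frac{12L^3n}{k}-2k\ \ge\ P .$$
Filling the remaining seats arbitrarily gives a committee whose utility vector is at least $y$. This committee loses if $y_i>y'_i$ for some $i$. Comparing it with a winner and using the monotonicity of $g_k$ proves the claim.

**Step 2.** Let $z$ and $u$ satisfy the hypothesis of (5). Pick a voter with $z_i>0$, and obtain $u^*\le u$ by setting her utility to zero. This costs at most $L$, so $H(u^*)-H(z)\ge3L(\Gamma+1)$.

Start with $y=z$, and proceed in rounds until $y\le u^*$. Let $U$ be the gain in $H$ from raising every voter with $y_i<u^*_i$ by one level. Let $D$ be the loss from lowering every voter with $y_i>u^*_i$ by one level. We have $H(u^*)-H(y)\le LU$. So $U\ge\Gamma+1$ as long as
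$$H(u^*)-H(y)\ge L(\Gamma+1). \tag{6}$$

If $U-D\ge\Gamma$, make all the downward moves and some of the upward moves. Otherwise, make all the upward moves and some of the downward moves. Each move changes $H$ by at most one, so in both cases we can arrange a net gain in $[\Gamma,\Gamma+1]$.

Each round reduces one of $\max_i(y_i-u_i^*)^+$ and $\max_i(u_i^*-y_i)^+$ and increases neither. Thus there are at most $2L$ rounds, and (6) holds throughout. Step 1 applies to every round, and the chosen voter is lowered in some round. The final $y$ therefore satisfies $g_k(z)<g_k(y)\le g_k(u)$. $\square$

For non-decreasing functions, this removes anonymity from the D'Hondt case of Theorem 1(1).

**Corollary 4.** *Let $\mathcal R$ be a homogeneous welfarist rule with a non-decreasing function $g$. If $M_{\mathcal R}$ refines the D'Hondt method, then $\mathcal R$ refines PAV.*

*Proof.* Let $H(u(S))<H(u(T))$, and replicate the election $r$ times. The difference in score grows linearly in $r$. Since $g$ serves all committee sizes, we may use (5) with $\lceil\sqrt r\,\rceil$ in place of $k$. Its threshold is then $O(\sqrt r)$. So $S$ loses for large $r$, and by homogeneity it loses for $r=1$. $\square$

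For fixed $L\ge2$ and $n\ge k^2$, the loss in Theorem 3 is $O(n/k)$. This order is optimal.

**Proposition 2.** *There is a size-dependent welfarist rule with increasing functions $g_k$ that induces the D'Hondt method and has the following property. For every $k\ge4$, there are elections with arbitrarily large $n$ and ballots of size at most two in which its PAV score falls short of the optimum by at least $n/(20k)$.*

*Proof.* Let $n_j$ be the number of voters with utility at least $j$, and put
$$g_k=H-\tfrac14\varphi,\qquad\varphi=\max\{0,\ \min(n_2,\ n_1/k-n_2)\}.$$
Raising one voter by one level changes $\varphi$ by at most one, and changes it only when $H$ grows by at least $1/2$. So $g_k$ is increasing.

Every D'Hondt outcome has $\varphi=0$. This is clear if $n_2=0$. Otherwise, some party with $v\le n_2$ votes has at least two seats. Any party with $x\ge1$ seats then has at most $(x+1)v/2\le xv$ votes, so $n_1\le kn_2$. Since $g_k\le H$, it follows from (F1) that the rule induces the D'Hondt method.

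Now take $k-1$ candidates, each approved by its own bloc of $20r$ voters. Add a candidate $a$ approved by $10r$ voters of the first bloc, and a candidate $b$ approved by $4r$ new voters. Let $Z=20(k-1)r$.

- Omitting $b$ gives $H=Z+5r$ and $\varphi\ge5r$, so $g_k<Z+4r$.
- Omitting $a$ gives $g_k=H=Z+4r$.
- Omitting any other candidate gives $H<Z$.

The rule omits $a$ and loses $r\ge n/(20k)$. $\square$

## 5 Conclusion

For anonymous and homogeneous welfarist rules, behavior on party lists can determine behavior in all elections. Following a divisor method with strictly decreasing weights forces the corresponding Thiele rule, up to ties. If blank ballots are ignored, lower quota already forces PAV. In both cases, the additive form of the rule is a consequence of the apportionment requirement.

Two questions remain open. Our proof of Theorem 2 uses parties whose quotas are exactly integers, and it does not cover non-integer exponents $\beta$. We also do not know whether Theorem 3 has an analogue for lower quota among anonymous and homogeneous rules that ignore blank ballots.

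## A The Conditions in the Lower-Quota Characterization Are Needed

**Proposition 3.** *Theorem 2 fails for $\beta=1$ if we drop anonymity, drop homogeneity, drop the condition on blank ballots, or allow size-dependent welfarist rules.*

*Proof.* Let $n_0$ be the number of voters with utility zero. Each rule below meets the conditions of Theorem 2 other than the one listed.

| | Condition dropped | Welfare function |
|---|---|---|
| (a) | ignoring blank ballots | $H-n_0^2/(2n)$ |
| (b) | one function for all $k$ | $H-n_0/(2k)$ |
| (c) | anonymity | $\mathbf 1[u_1>0]+H/(1+H)$ |
| (d) | homogeneity | $-1$ if the positive utilities are exactly one $3$ and one $1$; otherwise $H$ |

None of these rules refines PAV. For votes $(9,4)$ and two seats, PAV chooses $(2,0)$. Rules (a) and (b) choose $(1,1)$, and so does (c) when voter 1 supports the smaller party. For two disjoint ballots of sizes four and one, with $k=4$, PAV gives utilities $(3,1)$ and rule (d) gives $(4,0)$.

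It remains to check lower quota. The D'Hondt method never gives three seats and one seat to two single-voter parties. Hence (d) induces the D'Hondt method, which satisfies lower quota.

For the other rules, we use a swap argument of the kind applied to PAV by Aziz et al. (2017). Let $q_j=hv_j/n$, and suppose that a winner $x$ has $x_i+1\le q_i$. An additional seat for party $i$ increases $H$ by at least $n/h$.

Under (c), optimality gives $v_j/x_j\ge n/h$, that is, $x_j\le q_j$, for every other party with seats. The only possible exception is the party of voter 1 when it has a single seat. That party exceeds its quota by less than one, so $\sum_jx_j<h$, a contradiction.

Under (a) and (b), let $n'$ count the voters of seatless parties other than $i$, and put $\theta=n'/n+1/(2h)$. Suppose that $x_j>q_j$, and transfer a seat from $j$ to $i$. The subtracted term can increase only if $x_j=1$. In that case $v_j<n/h$, and the increase is at most $v_j(2n'+v_j)/(2n)$ under (a) and $v_j/(2h)$ under (b). Both amounts are at most $\theta v_j$.

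Optimality thus gives $n/h\le(1+\theta)v_j/x_j$, that is, $x_j\le(1+\theta)q_j$. This inequality also holds when $x_j\le q_j$. Summing it over the parties $j\ne i$ with seats and adding $x_i+1\le q_i$, we obtain
$$h+1\ \le\ (1+\theta)\Big(1-\frac{n'}{n}\Big)h\ \le\ h+\tfrac12,$$
a contradiction. $\square$
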